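# A Short Proof of Mean-Square Consistency for the Haar-Fisz Volatility Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the mean-square error rate stated by Fryzlewicz, Sapatinas & Subba Rao for the Haar-Fisz estimator of a piecewise constant volatility with finitely many jumps. The squared error of a pure-noise coefficient is bounded pointwise by a product of independent factors plus a negligible remainder, and Taylor's formula controls each factor. No large deviation theorem or normal approximation is used, and one argument covers hard and soft thresholding. The innovations are independent and identically distributed with finite moments of all orders. The original condition on the growth of these moments is not needed.

**Keywords:** Exponential Bounds; Haar-Fisz Estimator; Random Thresholds; Truncation; Volatility.

## 1 Introduction

Squared log-returns are a natural input for estimating volatility, but two features make their wavelet smoothing awkward to analyse:

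1. The noise level is proportional to the unknown signal, so the thresholds have to be computed from the data.
2. The noise is skewed and may have no exponential moment.

Fryzlewicz, Sapatinas & Subba Rao (2005, 2006), henceforth FSS, dealt with the first feature by comparing each Haar coefficient with a multiple of the local mean of the data, a device going back to Fisz (1955). For a piecewise constant volatility and $N$ observations, their main result is the mean-square rate $O(N^{-\min(1-\delta,2/v)})$. Here $v$ is the variance of a squared innovation, and the number of coefficients eligible to survive is of order $N^{1-\delta}$. Their argument, the only earlier one known to us, handles the second feature through the cumulant-based large deviation theory of Rudzkis *et al.* (1978). All our references to its details are to the 2005 preprint.

Related estimators have since been studied in other settings. Fryzlewicz (2008) treats smooth wavelets and Besov classes under a similar moment growth condition, while Reynaud-Bouret & Rivoirard (2010) and Fryzlewicz (2018) prove error bounds for Poisson data. The closest work in technique is that of Averkamp & Houdré (2005) on additive noise and deterministic thresholds (see also Delyon & Juditsky, 1996). They truncate the noise and then integrate Kolmogorov's exponential tail inequality.

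We also combine truncation with an exponential bound, following the classical method of Chernoff (1952) and Fuk & Nagaev (1971). The saving comes from placing the squared loss and the random threshold in the *same* exponential, which then factorises over the observations. There is no tail probability to estimate or integrate, and the threshold needs no separate concentration bound. This note has three aims:

- to prove the FSS rate from first principles, for both thresholding rules at once;
- to record the weaker assumptions and the sharper bound which the same proof gives;
- to point out an incorrect step in the preprint's argument, which the new proof avoids.

Section 2 sets up the model. Section 3 defines the estimator, states the result and compares the two arguments. Section 4 concludes. Appendices A and B contain the entire proof.

## 2 The non-stationary model

Let $N=2^J$. The observed log-returns are

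$$X_t=\sigma(t/N)Z_t,\qquad t=1,\dots,N, \tag{1}$$

where the $Z_t$ are independent and identically distributed, with $\mathbb E Z_t=0$ and $\mathbb E Z_t^2=1$. Write

$$\xi_t=Z_t^2-1,\qquad v=\mathbb E\xi_t^2 .$$

If $v=0$, we read $2/v$ as $\infty$.

**Assumption 2.1** *The function $\sigma^2:[0,1]\to[0,K]$ is piecewise constant with at most $M$ jumps, where $K,M<\infty$.*

**Assumption 2.2** *All moments of $Z_t$ are finite.*

**Remark 2.1** The hypotheses of FSS imply both assumptions. They further require that $\sigma^2$ be bounded away from zero, that $Z_t^2$ have no atom at zero, and that $\mathbb E|\xi_t|^m\le c^{m-2}(m!)^{1+\gamma}v$ for some $c>0$, $\gamma\ge0$ and all $m\ge3$. We use none of these further conditions.

## 3 Haar-Fisz estimation theory

### 3.1 The estimation algorithm

Fix $\delta\in(0,1)$ and constants $c_1,c_2>0$. Let $J^*=J^*(N)\in\{0,\dots,J\}$ satisfy

$$c_1N^{1-\delta}\le 2^{J^*}\le c_2N^{1-\delta}. \tag{2}$$

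The estimator is built in three steps.

1. For $0\le j<J$ and $1\le k\le 2^j$, put $n=2^{J-j}$ and consider the block $B_{j,k}=\{(k-1)n+1,\dots,kn\}$. With $\varepsilon_i=1$ on its first half and $\varepsilon_i=-1$ on its second half, let
$$s_{j,k}=\frac1{\sqrt n}\sum_{i\in B_{j,k}}X_i^2,\qquad d_{j,k}=\frac1{\sqrt n}\sum_{i\in B_{j,k}}\varepsilon_iX_i^2,\qquad \mu_{j,k}=\mathbb E d_{j,k}.$$

2. Define the thresholds
$$t_j=2^{-\frac{J-j-1}{2}}\sqrt{2\log N}=\frac{u}{\sqrt n},\qquad\text{where } u=2\sqrt{\log N}.$$
For $j\ge J^*$, set $\hat\mu_{j,k}=0$. For $j<J^*$, use one of the rules
$$\hat\mu_{j,k}=d_{j,k}\,\mathbb I(|d_{j,k}|>t_js_{j,k})\qquad\text{(hard)},$$
$$\hat\mu_{j,k}=\operatorname{sgn}(d_{j,k})\,(|d_{j,k}|-t_js_{j,k})_+\qquad\text{(soft)}.$$

3. Apply the inverse orthonormal Haar transform to $s_{0,1}$ and the $\hat\mu_{j,k}$. The output is $\hat\sigma^2(t/N)$, $t=1,\dots,N$.

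FSS express step 2 through the ratio $f_{j,k}=d_{j,k}/s_{j,k}$. We have only cleared the denominator.

### 3.2 Mean-square consistency

**Theorem 3.1** *(Hard and soft thresholding.) In model (1), let Assumptions 2.1 and 2.2 hold and let $J^*$ satisfy (2). For either rule and every fixed $\kappa\in[0,\delta)$,*

$$
\begin{aligned}
\frac1N\sum_{t=1}^N\mathbb E\{\hat\sigma^2(t/N)-\sigma^2(t/N)\}^2
&=\frac v{N^2}\sum_{t=1}^N\sigma^4(t/N)+\frac1N\sum_{j=0}^{J-1}\sum_{k=1}^{2^j}\mathbb E(\hat\mu_{j,k}-\mu_{j,k})^2\\
&=O\left(N^{-\min(1-\delta,\;2/v+\kappa)}\right).
\end{aligned}\tag{3}
$$

The choice $\kappa=0$ gives Theorems 3.1 and 3.2 of FSS.

**Remark 3.1** FSS write (2) as $2^{J^*}=O(N^{1-\delta})$. This has to mean exact order, and the last step of their proof uses both inequalities. An upper bound alone would allow $J^*=0$, in which case $\hat\sigma^2$ is the sample mean of the $X_t^2$ and is inconsistent in general.

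**Remark 3.2** When $2/v<1-\delta$, taking $\kappa>0$ improves the original rate. For Laplace innovations, where $v=5$, the original exponent is at most $2/5$. With $\delta=3/10$, formula (3) gives every exponent below $7/10$.

The only delicate coefficients are those whose blocks have constant volatility. They are handled by the next lemma.

**Lemma 3.1** *Let Assumption 2.2 hold with $v>0$, fix $c,\delta>0$, and put $u=2\sqrt{\log N}$. For even $n$, let*

$$D=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iZ_i^2,\qquad A=\frac1n\sum_{i=1}^nZ_i^2,$$

*where $\varepsilon_i=1$ for $i\le n/2$ and $\varepsilon_i=-1$ otherwise. As $N\to\infty$, uniformly in even $n\ge cN^\delta$,*

$$\mathbb E\{D^2\,\mathbb I(|D|>uA)\}\le N^{-2/v+o(1)}.$$

### 3.3 Comparison with the original argument

From FSS we keep the division of the coefficients into three classes, and the observation that $f_{j,k}>t_j$ is a linear inequality in the squared data.

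To bound the expectation in Lemma 3.1, they expand $D^2$, discard the cross terms and apply Hölder's inequality. They then invoke Rudzkis *et al.* (1978) to compare a tail probability with a Gaussian one, and finish with Mills' ratio. The pointwise inequality (5) in Appendix A replaces this whole chain. Their Markov inequality calculation for blocks containing a jump, and their separate treatment of soft thresholding, are replaced by the two immediate inequalities (6) in Appendix B.

**Remark 3.3** The cross terms do not in fact vanish. Put $W_i=Z_i^2-Z_{i+n/2}^2$ and $F=\{|D|>uA\}$. After its formula (26), the preprint asserts that $\mathbb E\{W_iW_l\mathbb I(F)\}=0$ for $i\ne l$. This would give

$$\mathbb E\{D^2\mathbb I(F)\}=\tfrac12\,\mathbb E\{W_1^2\mathbb I(F)\}.$$

Let $Z_t$ be symmetric, with $Z_t^2$ uniform on $\{1/2,3/2\}$. This law satisfies the hypotheses of FSS. The right-hand side is at most $\mathbb P(F)/2$, whereas $A\ge1/2$ makes the left-hand side at least $\mathbb P(F)\log N$. Moreover, $\mathbb P(F)>0$ once $t_j<1/2$, since the ratio $D/(\sqrt nA)$ equals $1/2$ with positive probability. The identity therefore fails for large $N$. We have not checked whether this step appears in the journal version. By Theorem 3.1, the stated rate is correct.

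## 4 Concluding remarks

For a piecewise constant volatility with finitely many jumps, the Haar-Fisz rate follows from Parseval's identity and one elementary exponential bound. The exponent $2/v$ arises from minimising $-\lambda u+v\lambda^2/2$ over $\lambda$, and requires no Gaussian approximation. For given $\delta$ and $v>0$, the proof uses Assumption 2.2 only through the finiteness of $\mathbb E|\xi_t|^{10+8/(v\delta)}$. We have not tried to minimise this order.

## A The risk of a pure-noise coefficient

**Proof of Lemma 3.1.** All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $n\ge cN^\delta$. Exchanging the two halves of the sample changes the sign of $D$ and preserves $A$. It therefore suffices to bound $\mathbb E\{D^2\mathbb I(D>uA)\}$.

Since $\sum_i\varepsilon_i=0$, we have $D=n^{-1/2}\sum_i\varepsilon_i\xi_i$ and $A=1+n^{-1}\sum_i\xi_i$. Put $\lambda=u/v$. As $A\ge0$, and $x^2\le e^x$ for $x\ge0$,

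$$D^2\,\mathbb I(D>uA)\le e^{D+\lambda(D-uA)}=e^{-\lambda u}\prod_{i=1}^ne^{a_i\xi_i},\qquad a_i=\frac{(1+\lambda)\varepsilon_i}{\sqrt n}-\frac{\lambda u}{n}. \tag{4}$$

We use (4) when $\max_i|\xi_i|\le n^{1/4}$, and the trivial bound $D^2\le n\max_i\xi_i^2$ otherwise. This gives

$$D^2\,\mathbb I(D>uA)\le e^{-\lambda u}\prod_{i=1}^n\left\{e^{a_i\xi_i}\,\mathbb I(|\xi_i|\le n^{1/4})\right\}+n\sum_{i=1}^n\xi_i^2\,\mathbb I(|\xi_i|>n^{1/4})=:I+II. \tag{5}$$

With $q=2+2/(v\delta)$, the second term satisfies

$$\mathbb E(II)\le n^{2-q}\,\mathbb E|\xi_1|^{2+4q}=O(N^{-2/v}).$$

For the first term, let $\eta=n^{1/4}\max_i|a_i|$, so that $\eta=O(N^{-\delta/4}\log N)=o(1)$. By Taylor's formula, $e^x\le1+x+e^\eta x^2/2$ for $|x|\le\eta$, and this quadratic is positive on the whole real line. Taking $x=a_i\xi_i$ and using $\mathbb E\xi_i=0$, we obtain

$$\mathbb E\left\{e^{a_i\xi_i}\,\mathbb I(|\xi_i|\le n^{1/4})\right\}\le1+e^\eta va_i^2/2\le\exp(e^\eta va_i^2/2).$$

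Finally, $\sum_ia_i^2=(1+\lambda)^2+\lambda^2u^2/n=(1+o(1))\lambda^2$. By independence,

$$\mathbb E(I)\le\exp\left\{-\lambda u+(1+o(1))\frac{v\lambda^2}{2}\right\}=\exp\left\{-(1+o(1))\frac{u^2}{2v}\right\}=N^{-2/v+o(1)}.\qquad\square$$

## B The risk of the Haar-Fisz estimator

**Proof of Theorem 3.1.** The first line of (3) follows from Parseval's identity and $\operatorname{Var}s_{0,1}=vN^{-1}\sum_t\sigma^4(t/N)$. Its first term is at most $vK^2/N$, so it remains to bound the double sum.

We drop the indices $j,k$ from $d,s,\mu,\hat\mu$, and write $D,A$ for the variables of Lemma 3.1 formed on $B_{j,k}$. For $j<J^*$, both rules have the familiar thresholding and bounded shrinkage properties

$$|\hat\mu|\le|d|\,\mathbb I(|d|>t_js),\qquad|\hat\mu-d|\le t_js. \tag{6}$$

Call a block *flat* if $\sigma^2(i/N)$ is constant on it. On a flat block $\mu=0$, and at each level at most $M$ blocks are not flat.

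1. *Case $j<J^*$, flat block.* If the volatility on the block is $\sigma^2$, then $d=\sigma^2D$ and $t_js=\sigma^2uA$. Also $n\ge N^\delta/c_2$ by (2). If $v=0$, then $D=0$ and there is no error. Otherwise, (6) and Lemma 3.1 give $\mathbb E\hat\mu^2\le K^2N^{-2/v+o(1)}$, uniformly over these blocks. There are fewer than $2^{J^*}$ of them, so together they contribute at most $N^{1-\delta-2/v+o(1)}$.

2. *Case $j<J^*$, block not flat.* We have $t_js\le KuA$ and $\mathbb EA^2=1+v/n$. By (6),
$$\mathbb E(\hat\mu-\mu)^2\le2\operatorname{Var}d+2\,\mathbb E(t_js)^2\le2K^2v+2K^2u^2(1+v)=O(\log N).$$
There are at most $MJ$ such blocks, so they contribute $O(\log^2N)$.

3. *Case $j\ge J^*$.* The squared error is $\mu^2$, which is zero on flat blocks and at most $K^22^{J-j}$ on the others. By (2), these levels contribute at most $2MK^22^{J-J^*}=O(N^\delta)$.

Adding the three contributions and dividing by $N$, we bound the mean-square error by

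$$N^{-\delta-2/v+o(1)}+O(N^{-1}\log^2N)+O(N^{\delta-1}),$$

where the first term is absent if $v=0$. Since $\kappa<\delta$, this is $O(N^{-\min(1-\delta,\,2/v+\kappa)})$. $\square$
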